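# Over-Relaxation Thresholds for the Modified Inertial Subgradient Extragradient Method in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inertial subgradient extragradient method of Ugwunnadi, Motsa, Khan and Abbas applies a family of $k$-demimetric mappings with a relaxation parameter $\lambda$. Their theorem puts no upper bound on $\lambda$, while its proof needs $\lambda\le 1-k$. We ask how large $\lambda$ can be, assuming that the control sequences converge and that the limiting inertia lies in $(0,1)$. The answer involves an explicit number $\eta\in(0,1)$ determined by the averaging and inertial parameters. Strong convergence on all monotone $L$-Lipschitz problems holds for every step size $\tau<1/L$ if and only if $\lambda\le 1-k$. It holds for all sufficiently small $\tau L$ if and only if $\lambda<(1-k)(1+\eta)$. For inverse strongly monotone operators the latter bound becomes $(1-k)/(1-\eta)$, and we find the exact threshold for each sufficiently small $\tau L$. This range contains cases in which the mapping being iterated is not demimetric. We also determine the best demimetric constant of the subgradient extragradient operator, and the exact threshold for every $\tau<1/L$ when Tseng's correction is used instead.

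*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H05, 47H09.

*Keywords.* Subgradient extragradient method; Demimetric mapping; Over-relaxation; Modified inertia; Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. An operator $G:H\to H$ is called

(i) *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$;

(ii) *$L$-Lipschitz* if $\|Gx-Gy\|\le L\|x-y\|$;

(iii) *$1/L$-inverse strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\frac1L\|Gx-Gy\|^2$,

in each case for all $x,y\in H$. Property (iii) implies the other two. We write $VI(C,G)$ for the solution set of the variational inequality
$$\text{find } p\in C \text{ with } \langle Gp,y-p\rangle\ge0\quad\text{for all } y\in C .$$
Following Takahashi [13], a mapping $T:H\to H$ with fixed point set $F(T)\ne\emptyset$ is *$k$-demimetric*, where $k<1$, if
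$$\langle x-p,x-Tx\rangle\ge\tfrac{1-k}{2}\|x-Tx\|^2\qquad(x\in H,\ p\in F(T)).\tag{1}$$

Korpelevich's extragradient method [7] solves monotone variational inequalities with two projections per step. Censor, Gibali and Reich [4] replaced the second one by a projection onto a half-space, and Tseng [14] replaced it by an explicit correction. Kraikaew and Saejung [8] obtained strong convergence by adding an anchor. To find a solution that is also a common fixed point of $k$-demimetric mappings $T_1,T_2,\dots$, Ugwunnadi, Motsa, Khan and Abbas [15] proposed the scheme
$$\begin{cases}
w_n=x_n+\theta_n(x_{n-1}-x_n),\\
y_n=P_C(w_n-\tau Gw_n),\\
H_n=\{x\in H:\langle w_n-\tau Gw_n-y_n,x-y_n\rangle\le0\},\\
z_n=P_{H_n}(w_n-\tau Gy_n),\\
v_n=(1-\lambda_n)z_n+\lambda_n\sum_{i}\gamma_iT_iz_n,\\
x_{n+1}=\alpha_nx_n+\beta_nv_n+\delta_nu,\qquad n\ge1,
\end{cases}\tag{2}$$
where $x_0,x_1,u\in H$ and $\alpha_n+\beta_n+\delta_n=1$. Their *modified inertia* moves back towards $x_{n-1}$, as in mean value iterations [5] and negative momentum [12].

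Theorem 3.1 of [15] asserts strong convergence when $\tau L<1$, $0<a\le\theta_n<\beta_n\le\frac12$ and the usual anchoring conditions hold. It allows arbitrary $\lambda_n>0$. Its proof, however, treats $z_n\mapsto v_n$ as quasi-nonexpansive, which is guaranteed only for $\lambda_n\le1-k$. That bound need not be necessary, because the extragradient step, the averaging with $x_n$ and the inertia might compensate for an expansive step. So we ask:

*For which relaxation parameters does (2) converge?*

The closest earlier tool is Cegielski's composition theorem for demicontractions [3]. Related rules are known for conically averaged operators [1] and relaxed forward-backward splitting [6]. They give sufficient conditions for a composite such as $w_n\mapsto v_n$ to be demimetric. Even for $G=0$, this approach stops at $\lambda=2(1-k)$.

Assume that $\theta_n\to\theta\in(0,1)$, $\beta_n\to\beta\in(0,1]$ and $\lambda_n\to\lambda>0$. Put
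$$\rho=\frac{\lambda}{1-k},\qquad s=\tau L,\qquad \eta=\frac{(1-\beta+\beta\theta)(1-\beta\theta)}{(1+\beta\theta)^2},\qquad \Lambda(c)=\frac{c+\eta}{c+\eta-c\eta}.\tag{3}$$
The function $\Lambda$ is strictly increasing, with $\Lambda(0)=1$, $\Lambda(1)=1+\eta$ and $\Lambda(\infty)=1/(1-\eta)$. Under conditions (C1)–(C4) below we prove the following.

| Strong convergence is guaranteed for | if and only if |
|---|---|
| all monotone $G$ and all $s<1$ | $\rho\le1$ |
| all monotone $G$ and all sufficiently small $s$ | $\rho<1+\eta$ |
| all inverse strongly monotone $G$ and all sufficiently small $s$ | $\rho<1/(1-\eta)$ |

In particular, the theorem of [15] needs an upper bound on $\lambda_n$.

For inverse strongly monotone $G$, the threshold at each fixed small $s$ is exactly $\Lambda(1+2/s)$. It can be arbitrarily large, so it lies beyond the reach of composition theorems. For monotone $G$ and Tseng's correction, the threshold is exactly $\Lambda\big(\frac{1-s^2}{1+s^2}\big)$ for every $s\in(0,1)$. For (2) itself with monotone $G$ and fixed $s$, we obtain close two-sided bounds but not the exact value.

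The proof of Theorem 3.2 adds a potential to a quadratic energy. This idea comes from Popov's stability criterion and its descendants (see [9]), and related energies occur in dual averaging [11]. The excursion argument in Lemma 2.5 is in the spirit of Maingé [10].

## 2. Preliminaries

The following conditions are in force from now on.

**(C1)** $G$ is monotone and $L$-Lipschitz, and $s=\tau L\in(0,1)$.

**(C2)** Each $T_i$ is $k$-demimetric and $I-T_i$ is demiclosed at zero, that is, $\xi_n\rightharpoonup \xi$ and $\xi_n-T_i\xi_n\to0$ imply $\xi\in F(T_i)$. Moreover $\gamma_i>0$, $\sum_i\gamma_i=1$ and $\Gamma:=VI(C,G)\cap\bigcap_iF(T_i)\ne\emptyset$.

**(C3)** $\alpha_n,\delta_n\ge0$, $\beta_n>0$, $\alpha_n+\beta_n+\delta_n=1$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$.

**(C4)** $\theta_n\in(0,1)$, $\lambda_n>0$, $\theta_n\to\theta\in(0,1)$, $\beta_n\to\beta\in(0,1]$ and $\lambda_n\to\lambda>0$.

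Besides (3), we use
$$\sigma=\beta\theta,\qquad A=\frac{\beta}{1+\sigma},\qquad B=1-A,\qquad \kappa=1-\frac1\rho,\qquad \kappa_c=\frac{c\eta}{c+\eta}\quad(c>0).$$
Then $\eta=B\frac{1-\sigma}{1+\sigma}$, and $\sigma,A,B,\eta\in(0,1)$. The numbers $\rho-\Lambda(c)$ and $\kappa-\kappa_c$ have the same sign. For all $r,h\in H$,
$$\kappa_c\|r+h\|^2-c\|h\|^2-\eta\|r\|^2=-\frac{\|ch-\eta r\|^2}{c+\eta}.\tag{4}$$

**Lemma 2.1.**

(i) ([2]) *$P_C$ is firmly nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $x\in H$, $y\in C$.*

(ii) ([2, 8]) *$VI(C,G)$ is closed and convex. If $\xi_n\rightharpoonup \xi$ and $\xi_n-P_C(\xi_n-\tau G\xi_n)\to0$, then $\xi\in VI(C,G)$.*

(iii) ([2]) *For $p\in VI(C,G)$, the Moreau envelope*
$$\phi(x)=\min_{y\in C}\Big\{\tau\langle Gp,y-p\rangle+\tfrac12\|x-y\|^2\Big\}$$
*is convex and differentiable, with $\nabla\phi(x)=x-P_C(x-\tau Gp)$. It satisfies $0\le\phi(x)\le\frac12\|x-p\|^2$ and*
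$$\phi(x')\ge\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\tfrac12\|\nabla\phi(x')-\nabla\phi(x)\|^2 .$$

**Lemma 2.2.** *The set $\Gamma$ is closed and convex. Let $U=\sum_i\gamma_i(I-T_i)$ and $p\in\Gamma$. Then $\|Uz\|\le\frac2{1-k}\|z-p\|$ for $z\in H$, and*
$$\|v_n-p\|^2\le\|z_n-p\|^2+\Big(1-\frac{1-k}{\lambda_n}\Big)\|v_n-z_n\|^2.\tag{5}$$
*If $\xi_n\rightharpoonup\xi$ and $U\xi_n\to0$, then $\xi\in\bigcap_iF(T_i)$.*

*Proof.* By (1), each $F(T_i)$ is an intersection of closed half-spaces, and $\|z-T_iz\|\le\frac2{1-k}\|z-p\|$. Also
$$\langle Uz,z-p\rangle\ge\tfrac{1-k}2\sum_i\gamma_i\|z-T_iz\|^2\ge\tfrac{1-k}2\|Uz\|^2 .$$
Expanding $\|z_n-\lambda_nUz_n-p\|^2$ gives (5). The same display gives $\xi_n-T_i\xi_n\to0$ for each $i$, so (C2) yields the last claim. □

For $w\in H$ put $y=P_C(w-\tau Gw)$ and $\nu=w-\tau Gw-y$. Let $z=Zw$ be the projection of $w-\tau Gy$ onto $\{x:\langle\nu,x-y\rangle\le0\}$. Write
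$$a=w-y,\qquad b=z-y,\qquad h=w-z,\qquad g=\tau(Gw-Gy),\qquad t=g-b.\tag{6}$$
The usual estimate for $Z$ (see [8]) gives part (iii) below with the constant $(1-s)/2$.

**Lemma 2.3.** *Let $p\in VI(C,G)$.*

(i) *The vector $t$ is a real multiple of $\nu$. Moreover $\max\{\|b\|,\|t\|\}\le\|g\|\le s\|a\|$ and $(1-s)\|a\|\le\|h\|\le(1+s)\|a\|$.*

(ii) $\|w-p\|^2-\|z-p\|^2\ge\|a\|^2-\|b\|^2+2\tau\langle Gy-Gp,y-p\rangle$.

(iii) *$\|w-p\|^2-\|z-p\|^2\ge(1-s)\|h\|^2$, that is, $Z$ is $(s-1)$-demimetric. The constant cannot be improved for any $s$.*

*Parts (i) and (ii) also hold for Tseng's correction $z=y+g$, for which $t=0$.*

*Proof.* We have $w-\tau Gy=y+\nu+g$. The projection subtracts $\mu\nu$ for some $\mu\ge0$, and Tseng's correction corresponds to $\mu=1$. Hence $t=(\mu-1)\nu$ and $h=\tau Gy+\mu\nu$.

The point $y+\nu$ projects to $y$, so firm nonexpansiveness gives $\langle t,b\rangle\ge0$. Thus $\|b\|^2+\|t\|^2\le\|g\|^2$, and (i) follows. For (ii), use
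$$\|w-p\|^2-\|z-p\|^2=\|a\|^2-\|b\|^2+2\langle h,y-p\rangle$$
together with $\langle\nu,y-p\rangle\ge0$ and $\langle Gp,y-p\rangle\ge0$.

For (iii), put $c=1-s$. Direct expansion gives
$$\|a\|^2-\|b\|^2-c\|h\|^2=\frac2s\langle t,b\rangle+\frac{(s^2\|a\|^2-\|g\|^2)+2sc\langle g,a\rangle+\|(1+c^2)b-g+sc\,a\|^2}{s(1+c^2)},$$
and every term on the right is nonnegative.

For sharpness, let $0<\epsilon<s$, $s'=\sqrt{s^2-\epsilon^2}$ and $\chi=(1-s')/(1+\epsilon^2)$. In $\mathbb R^3$ take
$$C=\{x_3\le0\},\quad \tau Gx=(-\epsilon x_2,\ \epsilon x_1-s'x_3,\ s'x_2),\quad p=0,\quad w=(1/\epsilon-\epsilon\chi,\ \chi,\ 1).$$
Then $\tau G$ is skew with norm $s$, $y=(1/\epsilon,0,0)$ and $h=(0,1,1)$. Hence $\|w\|^2-\|z\|^2=\chi\|h\|^2$, and $\chi\to1-s$ as $\epsilon\to0$. □

The remaining lemmas apply both to (2) and to its variant with Tseng's correction.

**Notation for the iterates.** In Lemmas 2.4–2.6 we assume $\rho<1/(1-\eta)$ and take $p=P_\Gamma u$. Inequalities are meant for all large $n$. The letter $K$ denotes positive constants depending only on $\beta$ and $\theta$, whereas constants in $O(\cdot)$ may depend on all the data.

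Let $a_n,b_n,h_n,g_n,t_n$ be the vectors (6) for $w=w_n$, and put
$$d_n=x_n-x_{n-1},\quad r_n=v_n-w_n,\quad f_n=\beta r_n-(1+\sigma)d_n,\quad X_n=\|x_n-p\|^2+\|x_{n-1}-p\|^2 .$$
We have $\|y_n-p\|\le2\|w_n-p\|$. By Lemmas 2.2 and 2.3, all these vectors therefore have squared norm at most $KX_n$, and $X_{n+1}=O(X_n+\delta_n)$.

Let $R_n$ be a sequence with
$$\|r_n\|^2+\|d_n\|^2+\|h_n\|^2\le R_n=O(X_n).$$
We take equality on the left unless stated otherwise. Put
$$W_n=R_n+\delta_n(1+X_n),\qquad \Theta_n=\tfrac2\beta\,\delta_n\langle u-x_n,x_n-p\rangle .$$
For any sequence $Y_n$, write $\widehat Y_n=Y_{n-1}+Y_n+Y_{n+1}$. The symbol $o_n$ stands for any real sequence with $|o_n|\le\epsilon_n\widehat W_n$ and $\epsilon_n\to0$. For vectors, $\xi_n\approx\xi_n'$ means $\|\xi_n-\xi_n'\|^2=o_n$. If $\xi_n\approx0$ and $\|\xi_n'\|^2=O(\widehat W_n)$, then $\langle\xi_n,\xi_n'\rangle=o_n$.

With $\sigma_n=\beta_n\theta_n$, the last line of (2) reads
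$$d_{n+1}=\beta_nr_n-\sigma_nd_n+\delta_n(u-x_n).\tag{7}$$
Consequently
$$d_{n+1}\approx d_n+f_n,\qquad w_{n+1}-w_n\approx d_n+(1-\theta)f_n,\qquad \beta(r_{n+1}-r_n)\approx f_{n+1}+\sigma f_n.\tag{8}$$
The squared errors here are $o(1)W_n$, so (8) may also be used with $n-1$ in place of $n$.

Finally, let $\pi_n=1-\sigma_n+\sigma_n\sigma_{n+1}-\cdots$. Since $\sup_n\sigma_n<1$, we have $\pi_n\in(0,1]$, $\pi_n=1-\sigma_n\pi_{n+1}$ and $\pi_n\to1/(1+\sigma)$. The points $\bar x_n=x_{n-1}+\pi_nd_n$ satisfy
$$\bar x_{n+1}-\bar x_n=\pi_{n+1}\big(\beta_nr_n+\delta_n(u-x_n)\big),\qquad \bar x_n-w_n=(\theta B+o(1))\,d_n.\tag{9}$$
Our basic energy is
$$Q_n=\frac1A\|\bar x_n-p\|^2+\frac{B\theta}{\beta}\|d_n\|^2,\qquad\text{so that}\quad X_n/K\le Q_n\le KX_n .$$

**Lemma 2.4.** *If $\|w_n-p\|^2-\|z_n-p\|^2\ge D_n$ and $|D_n|=O(R_n)$, then*
$$Q_{n+1}-Q_n\le\kappa\|r_n+h_n\|^2-D_n-\eta\|r_n\|^2-\frac{\eta\theta}{\beta}\|f_n\|^2+\Theta_n+o_n .$$

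*Proof.* By (9),
$$\frac{\|\bar x_{n+1}-p\|^2-\|\bar x_n-p\|^2}{A}=\frac{\pi_{n+1}\beta_n}{A}\,2\langle r_n,w_n-p\rangle+2\theta B\langle r_n,d_n\rangle+A\|r_n\|^2+\Theta_n+o_n .$$
Since $v_n-z_n=r_n+h_n$, inequality (5) gives
$$2\langle r_n,w_n-p\rangle=\|v_n-p\|^2-\|w_n-p\|^2-\|r_n\|^2\le\kappa\|r_n+h_n\|^2-D_n-\|r_n\|^2+o_n .$$
After inserting this bound, we may replace the positive factor $\pi_{n+1}\beta_n/A$ by its limit $1$, with error $o_n$.

By (7), $\|d_{n+1}\|^2=\|\beta r_n-\sigma d_n\|^2+o_n$. The claim now follows from the identity
$$-B\|r\|^2+2\theta B\langle r,d\rangle+\frac{B\theta}\beta\big(\|\beta r-\sigma d\|^2-\|d\|^2\big)=-\eta\|r\|^2-\frac{\eta\theta}\beta\|\beta r-(1+\sigma)d\|^2,$$
which holds because $\eta(1+\sigma)=B(1-\sigma)$. □

**Lemma 2.5.**

(i) *Suppose that $c_0>0$, $c_0X_n\le E_n=O(X_n+X_{n-1})$ and*
$$E_{n+1}-E_n\le-c_0R_n+\Theta_n+o_n.\tag{10}$$
*Then $x_n\to p$.*

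(ii) *In particular, $x_n\to p$ if $\|w_n-p\|^2-\|z_n-p\|^2\ge c\|h_n\|^2$ for some $c>0$ with $\rho<\Lambda(c)$.*

*Proof.* (i) Fix $\epsilon>0$. We claim that there is $M$ such that
$$\langle u-p,x_n-p\rangle\le X_n/6+MR_n\qquad\text{whenever }X_n\ge\epsilon.\tag{11}$$
Otherwise choose a violating index for each $M=1,2,\dots$. Along these indices $X_n$ is bounded and $R_n\to0$, and we may assume $x_n\rightharpoonup x^*$. Then $w_n,z_n\rightharpoonup x^*$, $a_n\to0$ and $Uz_n=-(r_n+h_n)/\lambda_n\to0$. Lemmas 2.1 and 2.2 give $x^*\in\Gamma$. Hence $\epsilon/6\le\langle u-p,x^*-p\rangle\le0$, a contradiction.

Now $\|x_n-p\|^2\ge X_n/3-R_n$ and $\delta_n\to0$. So (11) yields $c_\epsilon>0$ such that $-c_0R_n+\Theta_n\le-2c_\epsilon W_n$ for all large $n$ with $X_n\ge\epsilon$.

Let $j<l$, with $j$ large, and suppose that $X_n\ge\epsilon$ for $j<n<l$. Summing (10) gives
$$E_l-E_{j+1}\le-2c_\epsilon\sum_{j<n<l}W_n+\epsilon_j'\sum_{j\le n\le l}W_n,\qquad\text{where }\epsilon_j'\to0 .$$
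Here $E_{j+1}=O(X_j+\delta_j)$ and $\delta_n\le W_n=O(X_n+\delta_n)$. Therefore, for large $j$,
$$\frac{c_0}2X_l+c_\epsilon\sum_{j<n<l}\delta_n\le M_0X_j+\epsilon,$$
with $M_0$ independent of $\epsilon$. Since $\sum\delta_n=\infty$, we must have $X_n<\epsilon$ infinitely often. For large $l$, let $j$ be the last such index before $l$. Then $X_l\le2(M_0+1)\epsilon/c_0$. Hence $X_l\to0$.

(ii) By Lemma 2.4 and (4),
$$Q_{n+1}-Q_n\le-(\kappa_c-\kappa)\|r_n+h_n\|^2-\frac{\|ch_n-\eta r_n\|^2}{c+\eta}-\frac{\eta\theta}\beta\|f_n\|^2+\Theta_n+o_n .$$
The vectors $r_n,h_n,d_n$ are fixed linear combinations of the three vectors on the right. So (i) applies with $E_n=Q_n$. □

The next lemma uses the fact that the set $C$ is the same at every step. A normal to $C$ at $y_n$ must be almost orthogonal to any steady drift of the iterates.

**Lemma 2.6.** *For every fixed $\epsilon>0$,*
$$\langle t_n,r_n\rangle\le\frac1\epsilon\|g_n\|^2+K\epsilon\big(\|f_{n-1}\|^2+\|f_n\|^2+\|a_n-a_{n-1}\|^2+\|a_{n+1}-a_n\|^2\big)+o_n .$$

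*Proof.* The vector $t_n$ is a real multiple of an outer normal to $C$ at $y_n$, and $y_{n\pm1}\in C$. Hence $\langle t_n,\Delta_n\rangle\le0$ for at least one choice of $\Delta_n\in\{y_{n+1}-y_n,\ y_n-y_{n-1}\}$. For that choice,
$$A\langle t_n,r_n\rangle\le\|g_n\|\,\|Ar_n-\Delta_n\|.$$
Now $Ar_n=d_n+f_n/(1+\sigma)$, while (8) gives
$$y_{n+1}-y_n\approx d_n+(1-\theta)f_n-(a_{n+1}-a_n),\qquad y_n-y_{n-1}\approx d_n-\theta f_{n-1}-(a_n-a_{n-1}).$$
Young's inequality completes the proof. □

For counterexamples we regard $\mathbb C^d$ as a real Hilbert space. A *divergent instance* consists of data satisfying (C1)–(C4), with the prescribed values of $k,s,\beta,\theta,\lambda$, for which $\Gamma=\{0\}$, $u=0$ and $\|x_n\|\to\infty$.

**Lemma 2.7.** *Let $c>0$ and $\rho>\Lambda(c)$, and let $C$ be a complex subspace of $H=\mathbb C^d$. Suppose that for small $\epsilon>0$ there are a complex-linear $G$ satisfying (C1) and a vector $w$ such that, as $\epsilon\to0$,*
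$$\|w\|\to1,\qquad w-Zw=\mathrm i\epsilon w+o(\epsilon),\qquad \|w\|^2-\|Zw\|^2=c\epsilon^2+o(\epsilon^2).\tag{12}$$
*Then one of these operators $G$ gives a divergent instance in which all $T_i$ equal one linear mapping. If $\theta<\beta\le\frac12$, the instance can be chosen to satisfy the hypotheses of [15, Theorem 3.1].*

*Proof.* For complex $\xi$ near $1$ put
$$\mu(\xi)=\frac{\xi(\xi-1+\beta)}{\beta((1-\theta)\xi+\theta)}=1+\frac{(\xi-1)(\xi+\sigma)}{\beta((1-\theta)\xi+\theta)} .$$
Then $\mu'(1)=1/A$. If $|\xi|=1$, then
$$|\xi-1+\beta|^2-\beta^2|(1-\theta)\xi+\theta|^2=\eta(1+\sigma)^2|\xi-1|^2 .$$
Take $\xi=\exp(\mathrm iAc\epsilon/\eta)$. These formulas give $\mu=1+\mathrm ic\epsilon/\eta+o(\epsilon)$ and $|\mu|^2-1=c^2\epsilon^2/\eta+o(\epsilon^2)$. With $z=Zw$, it follows from (12) that
$$\|\mu w\|^2-\|z\|^2=\frac{c^2\epsilon^2}{\kappa_c}+o(\epsilon^2),\qquad \|\mu w-z\|^2=\frac{c^2\epsilon^2}{\kappa_c^2}+o(\epsilon^2).$$
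Since $\kappa>\kappa_c$, we can fix $\epsilon$ so that $\|\mu w\|^2-\|z\|^2<\kappa\|\mu w-z\|^2$. This inequality persists when $\xi$ is moved slightly so that $|\xi|>1$. It is equivalent to
$$\|\mu w-(1-\rho)z\|<\rho\|z\| .$$
Hence there is a complex-linear $V$ with $\|V\|<1$ and $(1-\rho)z+\rho Vz=\mu w$.

Put $T=I-(I-V)/(1-k)$. Then $F(T)=\{0\}$, and $T$ is $k$-demimetric because $\langle x-Vx,x\rangle\ge\frac12\|x-Vx\|^2$. Also $(1-\lambda)I+\lambda T=(1-\rho)I+\rho V$.

Multiplication by a nonzero complex number is a similarity that preserves $C$ and commutes with $G$, so it commutes with $Z$. Thus, with $\lambda_n=\lambda$, we have $v_n=\mu w_n$ whenever $w_n\in\mathbb Cw$.

Fix an integer $n_0\ge0$, write $j=n+n_0$, and take $u=0$ and
$$\theta_n=\frac{\theta j}{j+1-\theta},\quad \alpha_n=\frac{(1-\beta)(j+1)}{j+2},\quad\beta_n=\frac{\beta(j+1-\theta)}{j+2},\quad\delta_n=\frac{1+\sigma}{j+2}.$$
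Substitution shows that $x_n=\xi^nw/(j+1)$ solves the recursion, and $\|x_n\|\to\infty$. For the last assertion, take $n_0$ large. □

## 3. Main Results

We begin with general monotone operators.

**Theorem 3.1.** *Assume (C1)–(C4), and let $\{x_n\}$ be generated by (2).*

(i) *If $\rho<\Lambda(1-s)$, then $x_n\to P_\Gamma u$ strongly.*

(ii) *There is $K_0=K_0(\beta,\theta)$ such that the same conclusion holds if $\rho<1+\eta-K_0s^2$.*

(iii) *If $\rho>\Lambda\big(\frac{1-s^2}{1+s^2}\big)$, there is a divergent instance in $\mathbb R^4$ with $C$ a subspace and with $G$ and $T_i$ linear.*

*Proof.* (i) Combine Lemma 2.3(iii) with Lemma 2.5(ii).

(ii) Let $\rho<1+\eta$ and $s\le\epsilon\le\frac12$, with $\epsilon$ to be chosen. Put
$$e_n=h_n-\eta r_n,\qquad S_n=\|e_n\|^2+\|f_n\|^2,\qquad Y_n=\epsilon^{-1}\|g_n\|^2+\epsilon S_n .$$
We use $D_n=\|a_n\|^2-\|b_n\|^2$. Since $\langle a_n,g_n\rangle\ge0$,
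$$D_n=\|h_n\|^2+2\langle a_n,b_n\rangle-2\|b_n\|^2\ge\|h_n\|^2-2\langle a_n,t_n\rangle-2\|g_n\|^2 .$$
From $a_n=\eta r_n+e_n+b_n$ and (8) we get $\|a_{n\pm1}-a_n\|^2\le K\epsilon^{-1}\widehat Y_n+o_n$. Lemma 2.6 then gives
$$\langle a_n,t_n\rangle\le\eta\langle r_n,t_n\rangle+\|e_n\|\|g_n\|+\|g_n\|^2\le K\widehat Y_n+o_n .$$
By Lemma 2.4 and (4) with $c=1$,
$$Q_{n+1}-Q_n\le-(\kappa_1-\kappa)\|r_n+h_n\|^2-c_1S_n+K_1\widehat Y_n+\Theta_n+o_n,$$
where $c_1,K_1>0$ depend only on $\beta$ and $\theta$.

Next, $\|g_n\|\le2s\|h_n\|$ and $(1+\eta)h_n=\eta(r_n+h_n)+e_n$. Hence
$$Y_n\le\frac{8s^2}\epsilon\|r_n+h_n\|^2+9\epsilon S_n\le K\epsilon X_n .$$
Let $E_n=Q_n-K_1(Y_n-Y_{n-1})$. Fix $\epsilon=\epsilon(\beta,\theta)$ so small that $E_n\ge Q_n/2$ and $27K_1\epsilon\le c_1/2$. Passing from $Q_n$ to $E_n$ replaces $\widehat Y_n$ by $3Y_n$, so
$$E_{n+1}-E_n\le-\Big(\kappa_1-\kappa-\frac{24K_1s^2}\epsilon\Big)\|r_n+h_n\|^2-\frac{c_1}2S_n+\Theta_n+o_n .$$
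Moreover $\kappa_1-\kappa=\frac1\rho-\frac1{1+\eta}\ge\frac14(1+\eta-\rho)$.

Take $K_0=\max\{96K_1/\epsilon,\ \epsilon^{-2}\}$. For $s\le\epsilon$, Lemma 2.5(i) applies. For $s>\epsilon$, the hypothesis forces $\rho<1$, and part (i) applies.

(iii) Let $H=\mathbb C^2$, $C=\mathbb C\times\{0\}$ and $s'=s-\epsilon$. Define
$$\tau G(x_1,x_2)=(\mathrm i\epsilon x_1-s'x_2,\ s'x_1),\qquad \chi=\frac{\mathrm i\epsilon}{1+s'^2-\mathrm i\epsilon},\qquad w=(1+\chi,\ s'\chi).$$
The operator $\tau G$ is skew and has norm at most $s$.

We find $w-\tau Gw=(1,-s')$. So $y=(1,0)$, the half-space is $\{\operatorname{Re}x_2\ge0\}$, and $\tau Gy=(\mathrm i\epsilon,s')$. Therefore $h=w-Zw=(\mathrm i\epsilon,\ s'\operatorname{Re}\chi)$, where $\operatorname{Re}\chi=O(\epsilon^2)$. It follows that
$$\|w\|^2-\|Zw\|^2=2\langle w,h\rangle-\|h\|^2=2\epsilon\operatorname{Im}\chi-\epsilon^2+O(\epsilon^4)=\frac{1-s^2}{1+s^2}\,\epsilon^2+o(\epsilon^2).$$
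Now apply Lemma 2.7. □

For inverse strongly monotone operators the threshold can be identified exactly. In general Lemma 2.5(ii) cannot reach it, since a projection satisfies the hypothesis of that lemma only with $c\le1$.

**Theorem 3.2.** *Assume (C1)–(C4), let $G$ be $1/L$-inverse strongly monotone, and let $\{x_n\}$ be generated by (2). Put*
$$\rho_*=\Lambda(1+2/s)=\frac{2+(1+\eta)s}{2(1-\eta)+s}.$$

(i) *There is $s_0=s_0(\beta,\theta)>0$ such that $x_n\to P_\Gamma u$ strongly whenever $s\le s_0$ and $\rho<\rho_*$. If $C=H$, the restriction $s\le s_0$ is unnecessary.*

(ii) *For every $s\in(0,1)$ and $\rho>\rho_*$, there is a divergent instance with $C=H=\mathbb R^2$, linear $T_i$ and a linear $1/L$-inverse strongly monotone $G$.*

*Proof.* (i) Put $c=1+2/s$ and
$$m_n=\tau(Gy_n-Gp),\qquad q_n=\tau(Gw_n-Gp)=m_n+g_n,\qquad N_n=a_n-q_n .$$
Then $a_n-g_n=m_n+N_n$ and $h_n=m_n+N_n+t_n$. Inverse strong monotonicity gives $s\langle m_n,y_n-p\rangle\ge\|m_n\|^2$ and $s\langle g_n,a_n\rangle\ge\|g_n\|^2$. By Lemma 2.3,
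$$\|w_n-p\|^2-\|z_n-p\|^2\ge D_n:=\|m_n+N_n\|^2+\frac2s\|m_n\|^2+\Big(\frac2s-2\Big)\|g_n\|^2 .$$
If $C=H$, then $Gp=0$ and $N_n=t_n=0$. So $D_n\ge c\|h_n\|^2$, and Lemma 2.5(ii) applies.

For general $C$, let $s\le\frac12$ and take $R_n=\|r_n\|^2+\|d_n\|^2+\|h_n\|^2+\|m_n\|^2$. Put
$$\epsilon=\sqrt s,\qquad \iota=\eta/c\le s,\qquad \omega=\eta-\iota\in(0,\eta),\qquad e_n=m_n-\iota r_n,$$
$$J_n=\|e_n\|^2+\|g_n\|^2,\qquad S_n=\|N_n\|^2+\|f_n\|^2,\qquad Y_n=\epsilon^{-1}J_n+\epsilon S_n .$$
Both $J_n$ and $\sqrt{J_nS_n}$ are at most $Y_n$. Also $J_n\le Ks^2X_n$ and $S_n\le KX_n$, so
$$Y_n\le K\epsilon X_n.\tag{13}$$
Since $q_n=\iota r_n+e_n+g_n$, relation (8) gives
$$\|q_{n\pm1}-q_n\|^2\le K\epsilon\widehat Y_n+o_n.\tag{14}$$

**Step 1: isolating two cross terms.** We omit the index $n$. By (4) with $m$ in place of $h$, and since $\kappa_c(r+m)=\eta r+\kappa_ce$,
$$\begin{aligned}\kappa_c\|r+h\|^2-D-\eta\|r\|^2={}&-\frac{c^2}{c+\eta}\|e\|^2-\Big(\frac2s-2\Big)\|g\|^2-(1-\kappa_c)\|N\|^2\\&+2\omega\langle N,r\rangle+2\eta\langle t,r\rangle\\&+2\kappa_c\langle e+N,t\rangle+\kappa_c\|t\|^2-2(1-\kappa_c)\langle e,N\rangle .\end{aligned}$$
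The last line is at most $KY_n$. The numbers $c^2/(c+\eta)$ and $2/s-2$ are at least $1/s$, and $\kappa_c<\eta$.

Since $a_n=q_n+N_n$, Lemma 2.6 and (14) give $\langle t_n,r_n\rangle\le K\widehat Y_n+o_n$. So Lemma 2.4 yields
$$\begin{aligned}Q_{n+1}-Q_n\le{}&-(\kappa_c-\kappa)\|r_n+h_n\|^2-\frac{J_n}s-(1-\eta)\|N_n\|^2-\frac{\eta\theta}\beta\|f_n\|^2\\&+2\omega\langle N_n,r_n\rangle+K\widehat Y_n+\Theta_n+o_n .\end{aligned}\tag{15}$$

**Step 2: telescoping the remaining cross term.** Let $\phi$ be as in Lemma 2.1(iii), and put $\tilde w_n=w_n-q_n$. Then $P_C(\tilde w_n-\tau Gp)=y_n$, so $\nabla\phi(\tilde w_n)=N_n$. Define
$$\ell_n=\phi(\tilde w_n)+\langle N_n,\bar x_n-w_n\rangle .$$
We have $|\ell_n|\le KX_n$. By convexity and $\|q_n\|\le s\|w_n-p\|$,
$$\ell_n\le\phi(\bar x_n-q_n)\le\tfrac12\|\bar x_n-p\|^2+KsX_n.\tag{16}$$
Write $\Delta N=N_{n+1}-N_n$, and similarly for other sequences. Lemma 2.1(iii) gives
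$$\Delta\ell\ge\langle N_n,\Delta\bar x-\Delta q\rangle+\tfrac12\|\Delta N\|^2+\langle\Delta N,\bar x_{n+1}-w_{n+1}\rangle .$$
By (8) and (9),
$$\Delta\bar x\approx Ar_n,\qquad \bar x_{n+1}-w_{n+1}\approx\theta B(\Delta\tilde w+\Delta q+\theta f_n).$$
Monotonicity of $\nabla\phi$ gives $\langle\Delta N,\Delta\tilde w\rangle\ge0$. Completing the square in $\Delta N$, we obtain
$$\Delta\ell\ge A\langle N_n,r_n\rangle-\langle N_n,\Delta q\rangle-\tfrac12\theta^2B^2\|\Delta q+\theta f_n\|^2+o_n .$$
By (14) and Young's inequality, each term containing $\Delta q$ has absolute value at most $K\widehat Y_n+o_n$. Also $B^2/A\le1/\beta$, because $B(1+\sigma)\le1$. Hence
$$2\langle N_n,r_n\rangle\le\frac2A\Delta\ell+\frac{\theta^4}\beta\|f_n\|^2+K\widehat Y_n+o_n.\tag{17}$$

**Step 3: conclusion.** Let $c_1=\min\{1-\eta,\ \eta(\theta-\theta^4)/\beta\}\in(0,1)$. Then $J_n/s+c_1S_n\ge c_1Y_n/\epsilon$. By (15) and (17), there is $K_1=K_1(\beta,\theta)$ such that
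$$E_n=Q_n-\frac{2\omega}A\ell_n-K_1(Y_n-Y_{n-1})$$
satisfies
$$E_{n+1}-E_n\le-(\kappa_c-\kappa)\|r_n+h_n\|^2-\Big(\frac{c_1}\epsilon-3K_1\Big)Y_n+\Theta_n+o_n .$$
Clearly $E_n=O(X_n+X_{n-1})$. By (13) and (16),
$$E_n\ge(1-\eta)Q_n-K\epsilon X_n .$$
Choose $s_0(\beta,\theta)\le\frac12$ so that $s\le s_0$ implies both $c_1/\epsilon>3K_1$ and $E_n\ge\frac12(1-\eta)Q_n$.

Finally, $r_n+h_n=(1+\iota)r_n+e_n+N_n+t_n$. Thus $\|r_n\|^2$, and with it $R_n$, is $O(\|r_n+h_n\|^2+Y_n)$. Since $\kappa<\kappa_c$, Lemma 2.5(i) gives $x_n\to p$.

(ii) On $C=H=\mathbb C$, let $\tau G$ be multiplication by $\zeta=\mathrm i\epsilon/(1+\mathrm i\epsilon/s)$. Then $\operatorname{Re}\zeta=|\zeta|^2/s$, so $G$ is $1/L$-inverse strongly monotone. For $w=1$,
$$Zw=1-\zeta+\zeta^2=1-\mathrm i\epsilon-(1+1/s)\epsilon^2+O(\epsilon^3).$$
Hence (12) holds with $c=1+2/s$, and Lemma 2.7 applies. □

**Theorem 3.3.** *Assume (C1)–(C4), and replace the half-space projection in (2) by Tseng's correction $z_n=y_n+\tau(Gw_n-Gy_n)$. If $\rho<\Lambda\big(\frac{1-s^2}{1+s^2}\big)$, then $x_n\to P_\Gamma u$ strongly. If $\rho>\Lambda\big(\frac{1-s^2}{1+s^2}\big)$, there is a divergent instance in $\mathbb R^4$.*

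*Proof.* Now $b=g$. Monotonicity gives $\|h\|^2\le\|a\|^2+\|g\|^2\le(1+s^2)\|a\|^2$. By Lemma 2.3(ii),
$$\|w-p\|^2-\|z-p\|^2\ge(1-s^2)\|a\|^2\ge\frac{1-s^2}{1+s^2}\|h\|^2,$$
so Lemma 2.5(ii) gives convergence. In the example of Theorem 3.1(iii), Tseng's correction gives $h=(\mathrm i\epsilon,0)$. Hence (12) holds with the same constant, and Lemma 2.7 applies. □

Fix $k,\beta,\theta$. Call $(\rho,s)$ *admissible* for a class of operators if (2) converges strongly to $P_\Gamma u$ for all data satisfying (C1)–(C4) with these values and with $G$ in that class.

**Corollary 3.4.**

(i) *For monotone $L$-Lipschitz operators, $(\rho,s)$ is admissible for every $s\in(0,1)$ if and only if $\rho\le1$.*

(ii) *For the same class, $(\rho,s)$ is admissible for all sufficiently small $s$ if $\rho<1+\eta$, and for no $s$ if $\rho\ge1+\eta$.*

(iii) *For $1/L$-inverse strongly monotone operators, $(\rho,s)$ is admissible for all sufficiently small $s$ if $\rho<1/(1-\eta)$, and for no $s$ if $\rho\ge1/(1-\eta)$.*

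*Proof.* Both $\Lambda(1-s)$ and $\Lambda\big(\frac{1-s^2}{1+s^2}\big)$ lie strictly between $1$ and $1+\eta$. They tend to $1$ as $s\to1$ and to $1+\eta$ as $s\to0$. Also, $\Lambda(1+2/s)$ increases strictly to $1/(1-\eta)$ as $s\downarrow0$. Apply Theorems 3.1 and 3.2. □

**Remark 3.5.**

(i) *The effect of the inertia.* The derivative $\partial\eta/\partial\theta$ has the sign of $3\beta-2-(2+\beta)\beta\theta$, and $\Lambda(c)$ increases with $\eta$. So for $\beta\le\frac23$, which includes the range used in [15], more modified inertia lowers the thresholds in Corollary 3.4(ii) and (iii). For $\beta>\frac23$ they are largest at $\theta=\frac{3\beta-2}{\beta(2+\beta)}$.

(ii) *The gap in Theorem 3.1.* For the bounds in parts (i) and (iii), the quantity $1/(\Lambda-1)$ equals $\frac1\eta+\frac s{1-s}$ and $\frac1\eta+\frac{2s^2}{1-s^2}$, respectively. Hence the largest admissible excess $\rho-1$ is known to within a factor $\frac{1+s}{1+s^2}<1.21$. By parts (ii) and (iii), its distance from $\eta$ has exact order $s^2$ as $s\to0$.

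(iii) *What is not settled.* We have not closed that gap for fixed $s$, computed $s_0$, or decided the equality cases in Theorems 3.2 and 3.3.

## 4. Numerical Example

The example in [15] has $\beta=\frac12$ and $\theta=\frac14$, so $\eta=\frac{35}{81}$. Table 1 evaluates our bounds on $\rho=\lambda/(1-k)$ for these parameters.

**Table 1.** Bounds on $\rho$ for $\beta=\frac12$, $\theta=\frac14$, rounded to three decimals.

| $s$ | $\Lambda(1-s)$ | $\Lambda\big(\frac{1-s^2}{1+s^2}\big)$ | $\Lambda(1+2/s)$ |
|---|---|---|---|
| $\to0$ | 1.432 | 1.432 | 1.761 |
| $1/10$ | 1.412 | 1.428 | 1.734 |
| $1/6$ | 1.398 | 1.422 | 1.719 |
| $1/2$ | 1.302 | 1.335 | 1.660 |
| $9/10$ | 1.088 | 1.092 | 1.616 |

For monotone $G$, the threshold of (2) lies between the second and third columns. The third column is the exact threshold for Tseng's variant. The last column is exact for inverse strongly monotone $G$ when $C=H$ or $s\le s_0$.

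Theorem 3.2 also covers problems to which no composition theorem applies. Take
$$H=\mathbb C,\quad C=\{\operatorname{Im}x\le0\},\quad G=0,\quad T_jx=\mathrm ix\ \ (j\ge1),\quad \beta=\tfrac18,\quad\theta=\tfrac1{10},\quad\lambda_n=5 .$$
Then $k=0$, $\Gamma=\{0\}$ and $1/(1-\eta)=6561/952>5$. Since $G=0$, we may take $L$ as small as we like. So Theorem 3.2 gives $x_n\to0$ for all $x_0,x_1,u$ and all control sequences satisfying (C3) and (C4).

On the other hand, $w=1+2\mathrm i$ gives $z=1$ and $v=-4+5\mathrm i$, so $\langle w,w-v\rangle=-1$. Thus the mapping $w\mapsto v$ is not demimetric for any constant. Every step from $w$ towards $v$ increases the distance to the solution, yet the method converges.
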